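# Dueling Bandits up to a Permutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dueling bandit problem, prior knowledge of the preference matrix can make the Borda winner much cheaper to find. At fixed confidence, the saving has been quantified only for particular structures, each with its own algorithm. This paper treats all structural assumptions at once, including complete knowledge of the matrix up to a permutation of the arms. For matrices with at most $q$ distinct rows, we give an explicit quantity that determines the sample complexity of every instance under every assumption, up to logarithms and a polynomial in $q$. The entries and the multiplicities of the rows are arbitrary, and no transitivity is required. The upper bound is attained by a single sampling rule that is told neither the matrix nor the assumption. We also show that any such rule must lose a polynomial factor in $q$.

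## 1 INTRODUCTION

In a dueling bandit problem (Yue et al., 2012), a learner repeatedly picks two of $n$ arms and observes a noisy comparison between them. The Borda winner is the arm most likely to beat a random opponent. It can always be found by running a standard bandit algorithm on duels against random opponents, a method known as the Borda reduction.

Jamieson, Katariya, Deshpande and Nowak (2015) showed that this reduction is essentially optimal when nothing is assumed and the preferences are close to even. They also showed that it can be very wasteful. They gave two matrices with almost the same Borda scores which, when known up to a permutation of the arms, require about $n$ and $n^2$ duels respectively. This raises two questions.

1. For a given matrix and given prior knowledge, how many duels are needed?
2. Must an algorithm be told the structure in order to exploit it?

Their paper and its successors proceed one structure at a time. We answer both questions for every structure, up to a polynomial in the number $q$ of distinct rows. The bounds are informative when $q$ is small, for instance $q=n^{o(1)}$. The two matrices of Jamieson et al. have $q=4$ and $q=3$. Even for constant $q$ the problem is rich: rows may occur once or $n/2$ times, entries may differ at many scales, and the best strategy may begin with duels among arms that cannot win.

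Our contributions are the following.

- A distribution-dependent lower bound that holds even for algorithms that know the matrix up to a permutation (Theorem 1).
- A sampling rule, Subsample and Split (SAS), that matches this bound under every assumption (Theorem 2). Prior knowledge is needed to interpret the duels, but not to choose them.
- A simpler formula when the winner does at least as well as every other arm against every opponent. In that case SAS, with no further knowledge, competes with the best algorithm that knows the matrix up to a permutation (Theorem 3).
- An example showing that these guarantees must lose a factor of almost $q^2$ (Proposition 1). Our exponent is larger, and we do not determine the best one.

## 2 PROBLEM SETUP

Arm $x$ beats arm $y$ with probability $p_{xy}=1-p_{yx}\in[0,1]$, independently of the past. A duel of an arm with itself is a fair coin. The Borda winner of $P=[p_{xy}]$ maximizes $\sum_y p_{xy}$, and it is assumed to be unique. We measure entries by their *angles*
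$$\theta_{xy}=\arcsin\sqrt{p_{xy}} .$$
Away from $0$ and $1$, differences of angles and of probabilities agree up to constants.

Two arms have the same *type* if their rows are equal. We write $n_s$ for the number of arms of type $s$, and $\theta_{st}$ for the angle between types $s$ and $t$. The winner is a type of size one. Below, $c,c_1$ are positive absolute constants, $\lesssim$ hides an absolute constant, and $\tilde O$ hides logarithms.

**Definition 1.** An *assumption* is any set $\mathcal M$ of $n\times n$ preference matrices that is closed under relabeling the arms. An algorithm is *$\delta$-PAC on $\mathcal M$* if, for each $P\in\mathcal M$, it stops and returns the Borda winner with probability at least $1-\delta$.

Sparsity, low rank and transitivity are assumptions in this sense. Knowing $P$ up to a permutation means that $\mathcal M$ consists of the relabelings of $P$. As is usual for instance optimality, lower bounds refer to a uniformly random relabeling (Chen et al., 2017; Simchowitz et al., 2017; see also Grossman et al., 2020).

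Several individual assumptions have been studied. Jamieson et al. (2015) exploit sparse differences between rows. Heckel et al. (2019) show that common parametric models save only logarithms when the entries are bounded away from $0$ and $1$. For entrywise ordered rows, Saad et al. (2023) find the best arm with $\tilde O(\sum_{i>1}n/\|P_1-P_i\|_2^2)$ duels, where $P_i$ is the $i$th best row. This is optimal in the worst case given these distances. Saad et al. (2026) study the assumption that a Condorcet winner exists.

The existing general theories leave gaps polynomial in $n$ here. The theory for $\delta\to0$ (Chernoff, 1959; Garivier and Kaufmann, 2016) measures the cost of checking an answer and omits the cost of locating the informative duels. The upper bounds of Foster et al. (2021) pay the logarithm of the number of hypotheses, which is of order $n$ once two types have linear size. In graph property testing, Goldreich and Trevisan (2003) replace any algorithm by a canonical one, but this squares the number of queries. Our result is a canonical algorithm for noisy block matrices with nearly linear overhead.

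## 3 MOTIVATION

### 3.1 Four matrices known up to a permutation

Start with two tied leaders, arms 1 and 2. Each beats every other arm with probability $3/4$, and the other arms are tied among themselves. For $0<\epsilon\le1/5$, consider four modifications, each with at most four types.

- $P^{(1)}$: raise $p_{1n}$ by $\epsilon$.
- $P^{(2)}$: raise $p_{1j}$ by $\epsilon/(n-1)$ for every $j\ne1$.
- $P^{(3)}$: take $P^{(1)}$ and set $p_{jn}=3/4$ for $3\le j<n$.
- $P^{(4)}$: divide the other arms into camps of sizes $a+d$ and $a$, with $1\le d\le a$. Raise row 1 by $\epsilon$ on the larger camp and row 2 by $\epsilon$ on the smaller.

The first two are those of Jamieson et al. (2015). They cost about $n/\epsilon^2$ and $n^2/\epsilon^2$ duels.

In $P^{(3)}$ the leaders have the same rows as in $P^{(1)}$. However, arm $n$ can now be located by duels among the losers, so $\tilde O(n+\epsilon^{-2})$ duels suffice. The complexity is therefore not a function of the contenders' rows.

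In $P^{(4)}$ the difference between the leaders is neither sparse nor of one sign. The winner is found by sorting a random sample of arms into camps and counting, at cost $\tilde O(n+\epsilon^{-2}\min\{n,n^2/d^2\})$. For $d=1$ this beats the Borda reduction by a factor of about $n$.

Three obstacles appear in these examples. Entries can be too close to tell apart, rare types can hide among common ones, and a sample determines the size of a type only approximately. We will show that combinations of these are the only obstacles.

### 3.2 Distribution-Dependent Lower Bound

Let $P,P'$ be two matrices on $n$ arms, possibly equal. Let $\mathcal U$ be the disjoint union of their sets of types. For $C\subseteq\mathcal U$, let $n(C)$ and $n'(C)$ be the total sizes of its $P$-types and of its $P'$-types, and put $w(C)=n(C)+n'(C)$.

**Definition 2.** Consider partitions $\Pi_m$ of $\mathcal U$, one for each *scale* $m=1,2,4,\dots$ with $m\le n$, such that $\Pi_{2m}$ refines $\Pi_m$. Their members are called *cells*. A type $s$ is *heavy* in its cell of scale $m$ if $n_s\ge m$. The partitions form a *confusion of strength $T$* if the following hold.

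1. Every $C\in\Pi_m$ satisfies $\big|\sqrt{n(C)}-\sqrt{n'(C)}\big|\le\sqrt{m-1}$.
2. For all $C\in\Pi_m$ and $D\in\Pi_{m'}$, the angles between heavy types of $C$ and heavy types of $D$, in both $P$ and $P'$, lie in one interval of length
$$\sqrt{\frac{w(C)\,w(D)}{m\,m'\,T}} .$$
3. The set consisting of the winner of $P$ and the winner of $P'$ is not a cell of $\Pi_1$.

Let $H(P,P')$ be the supremum of the strengths of all confusions.

Scale $m$ describes a random $1/m$ fraction of the arms. Such a sample sees the heavy types, and it estimates sizes with the accuracy in condition 1. It contains about $w(C)w(D)/(mm')$ pairs from $C\times D$, so $T$ duels measure all of them with the accuracy in condition 2.

The quantity $H(P,P')$ depends only on the angles between types and on the type sizes. Taking a single cell at each scale shows that $H(P,P)\ge1$.

**Theorem 1 (Lower bound).** *Let $P$ and $P'$ each have at most $q$ types, and let $\delta\le1/10$. Suppose an algorithm is $\delta$-PAC on the relabelings of $P$ and $P'$. On a uniformly random relabeling of $P$, with probability at least $3/5$, it makes more than*
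$$c\,q^{-8}\,H(P,P')$$
*duels.*

The proof is in Appendix A.

## 4 ALGORITHM AND ANALYSIS

The algorithm keeps random samples of all sizes and divides each into *bags* of arms that it has not yet told apart. Every pair of bags gets the same budget, so small bags are measured precisely and large bags coarsely. Samples of geometrically varying size are familiar from bandits with many arms (Jamieson et al., 2016; Katz-Samuels and Jamieson, 2020; Saad et al., 2023). The splitting is a noisy analogue of color refinement for graphs.

> **Algorithm 1: Subsample and Split (SAS)**
>
> Input $\delta\in(0,1/2)$. Let $L_T=\log(32n^6T/\delta)$ and $L=L_1$.
>
> Set $S_0=[n]$. For $\ell=1,\dots,\lceil\log_2n\rceil$, form $S_\ell$ by keeping each arm of $S_{\ell-1}$ independently with probability $1/2$. Each nonempty $S_\ell$ starts as one bag of level $\ell$.
>
> **For** rounds $T=1,2,4,\dots$:
>
> **While** some ordered pair $(A,B)$ of current bags, of any levels and possibly equal, has $|A||B|\le T$ and has not been examined in this round, examine it:
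>
> 1. Put $\eta=\sqrt{|A||B|/T}$. Duel each $(x,y)\in A\times B$ afresh $\lceil L_T/\eta^2\rceil$ times. Let $\hat\theta_{xy}$ be the angle of the empirical frequency.
> 2. If for some $y\in B$ the sorted values $(\hat\theta_{xy})_{x\in A}$ have a gap larger than $2\eta$, cut $A$ at one such gap into an upper and a lower bag. Replace each higher-level bag inside $A$ by its nonempty intersections with these two.

Call a matrix *plausible* if it meets two conditions:

- Every estimate made so far is within its $\eta$ of the corresponding angle of the matrix.
- Each of its types $s$ satisfies $\big|\sqrt{|s\cap S_\ell|}-\sqrt{2^{-\ell}n_s}\big|\le\sqrt L$ at every level $\ell$.

The assumption $\mathcal M$ enters only through the following decision rule. After each round, *recommend* the winner of a plausible member of $\mathcal M$ with the fewest types. *Stop* if all plausible members have the same winner.

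**Theorem 2 (Upper bound).** *Let $\mathcal M$ be any assumption, let $P\in\mathcal M$ have at most $q$ types, and put*
$$H=\sup\{H(P,P'):\ P'\in\mathcal M\text{ has at most }q\text{ types}\}.$$
*With probability at least $1-\delta$, SAS never stops with a wrong answer, and its recommendation is permanently correct after at most*
$$c_1\,q^6\,H\,\log^5(nH/\delta)$$
*duels. If every member of $\mathcal M$ has at most $q$ types, then on the same event SAS has stopped by that time.*

Together, the theorems show that the sample complexity of $P$ under any assumption on $q$-type matrices is $H$, up to logarithms and a polynomial in $q$. In particular, **a matrix known up to a permutation has complexity $H(P,P)$** up to these factors.

If $\mathcal M$ allows any number of types, SAS still settles on the winner within $\tilde O(q^{14})$ times the cost of any $\delta$-PAC algorithm for $\mathcal M$, although it may take longer to stop. The proofs use nothing specific to the Borda criterion, so they also apply to a unique Condorcet or Copeland winner.

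The decision rule searches over $\mathcal M$, and we make no claim about its running time. In one important case no search is needed. Call the winner $x^*$ *dominant* if $p_{x^*y}\ge p_{xy}$ for all $x,y$. This holds under strong stochastic transitivity, but it also permits cycles among the other arms. The *leading bag* is the level-0 bag reached by always taking the upper side of a cut. Define
$$G(P)=\max_{\mathcal P}\ \min_{I,J\in\mathcal P}\ \frac1{\operatorname{Var}_{I\times J}(\theta)} .$$
Here $\mathcal P$ ranges over the partitions of the arms in which the winner is not alone. The variance is that of $\theta_{xy}$ for $(x,y)$ uniform on $I\times J$.

**Theorem 3.** *Let $P$ have $q$ types, and let $\delta\le1/10$.*

*(a) Any algorithm that is $\delta$-PAC on the relabelings of $P$ makes more than $c\,G(P)$ duels on a random relabeling, with probability at least $3/5$.*

*(b) Suppose the winner is dominant, and run SAS until the leading bag is a single arm. With probability at least $1-\delta$, that arm is the winner and the number of duels is at most $c_1q^{12}G(P)\log^5(nG(P)/\delta)$.*

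The only input in part (b) is $\delta$. Theorems 2 and 3 are proved in Appendix B.

## 5 EXAMPLES

### 5.1 The four matrices

The first three matrices have dominant winners. Group their arms as $\{1,2\}$ and $\{3,\dots,n\}$, making arm $n$ a separate group in $P^{(3)}$. A part that meets two groups creates a block of variance $\gtrsim1/n$, and the partition with one part attains this order. Among the remaining partitions, keeping the groups whole is optimal up to constants. Hence
$$G(P^{(1)})\asymp n/\epsilon^2,\qquad G(P^{(2)})\asymp n^2/\epsilon^2,\qquad G(P^{(3)})\asymp n+\epsilon^{-2}.$$
SAS attains all three rates up to logarithms without knowing which matrix it faces. On $P^{(3)}$, the bounds of Jamieson et al. (2015) and Saad et al. (2023) remain of order $n/\epsilon^2$.

For $P^{(4)}$, take $P'=P$ and pair each leader with the copy of the other leader. At scales with $m-1\ge d^2/(4a)$, pair each camp with the copy of the other camp. At smaller scales, put all four camps in one cell. This is a confusion of strength $\asymp\epsilon^{-2}\min\{n,n^2/d^2\}$, so the cost of counting in Section 3.1 is necessary.

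### 5.2 Dependence on the number of types

The next example shows that a polynomial in $q$ must be lost by any universal sampling rule. It must also be lost by any bound that considers one alternative matrix at a time.

**Proposition 1.** *For $r\ge2$ and small enough $\epsilon$, there is an assumption $\mathcal M$ whose members have dominant winners and $q=2r+3$ types, with two properties.*

*(a) For any two members, $O(\epsilon^{-2}\log r)$ duels find the winner of any relabeling of either, with probability $9/10$.*

*(b) Every algorithm making at most $cr^2/\epsilon^2$ duels errs with probability at least $1/3$ on some member. This holds even if it is told the matrix up to a permutation after its last duel.*

*Proof.* Take two leaders, $r$ groups of $r$ arms each, and $r$ judges. Give the pair of leaders, each group and each judge its own strength $\beta$. Space these equally in $[0,1/4]$, with the leaders highest, and let $p_{xy}=\frac12+\beta_x-\beta_y$. Now choose a leader $a$, a group member $x$ and a judge $j$. Raise $p_{ax}$ by $\epsilon$ and $p_{xj}$ by $\sqrt r\,\epsilon$. Let $\mathcal M$ consist of all relabelings of the resulting matrices.

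For (a), determine all strengths from the Borda scores, at a cost independent of $\epsilon$. For each of the two possible choices of group and judge, duel every arm of the group with the judge $O(\log r/(r\epsilon^2))$ times. This finds $x$. Then $O(\epsilon^{-2})$ duels between $x$ and the leaders find $a$.

For (b), choose $(a,x,j)$ uniformly. For any fixed pair of arms, the mean squared change of its angle is $O(\epsilon^2/r^2)$. By Lemma 1 below, the joint law of $(a,x,j)$ and the duels is within total variation $1/6$ of the law obtained with the unperturbed matrix. Under the latter law, $a$ is independent of everything the algorithm learns, so it errs with probability at least $1/2$. ∎

## A Proof of Lower Bound

Throughout, the algorithm is cut off after $\tau$ duels. Its *transcript* consists of its random seed, its duels and their outcomes. We bound distances for a fixed seed and then average. For two laws $f,g$, write $h^2=1-\sum\sqrt{fg}$, so that $\mathrm{TV}\le\sqrt2\,h$.

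The first lemma is the known subadditivity of Hellinger distance (Jayram, 2009; Foster et al., 2024). We include a short proof.

**Lemma 1.** *Suppose that, given the past, the $t$th outcome has angle $\theta_t$ in one environment and $\theta'_t$ in another. Then the transcript laws satisfy $h^2\le4\,\mathbb E\sum_t(\theta_t-\theta_t')^2$, with the expectation taken in the first environment.*

*Proof.* At a node of the decision tree, let $a_o,b_o$ be the probabilities of outcome $o$ in the two environments. Put
$$e=1-\sum_o\sqrt{a_ob_o}=1-\cos(\theta_t-\theta'_t)\le(\theta_t-\theta_t')^2/2 .$$
Let $D$ and $D_o$ be the values of $h^2$ for the rest of the run, from this node and from its children. Let $\bar D$ and $\sigma^2$ be the mean and variance of $D_o$ under $a$. By Cauchy–Schwarz,
$$D=e+(1-e)\bar D+\sum_o(\sqrt{b_o}-\sqrt{a_o})\sqrt{a_o}\,(D_o-\bar D)\le\bar D+e+\sqrt{2e}\,\sigma .$$
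The function $g(z)=z+z^2$ is increasing and 3-Lipschitz on $[0,1]$. Therefore
$$g(D)\le g(\bar D)+\sigma^2+7.5e=\sum_oa_o\,g(D_o)+7.5e .$$
Induction from the leaves completes the proof. ∎

The next lemma shows that rare types can hide.

**Lemma 2.** *Partition the arms of $P$, and let $M$ be a preference matrix indexed by the parts. Suppose that for all parts $I,J$, the mean of $(\theta_{xy}-\theta^M_{IJ})^2$ over $I\times J$ is at most $v$. Relabel the arms uniformly at random, and answer duels either by $P$ or by $M$. The two joint laws of the relabeling and the transcript are within total variation $4\sqrt{\tau v}$.*

*Proof.* Apply Lemma 1 for each relabeling, with $M$ as the first environment. Given the part of each label, the transcript under $M$ is independent of the relabeling. Two distinct labels carry a uniform pair of distinct arms from their parts. Each duel therefore has expected squared discrepancy at most $2v$, and $h^2\le8\tau v$. ∎

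The third lemma shows that counting is slow. Lee and Valiant (2021) prove a bound of this kind for an infinite population of coins. We need exact multiplicities, and we must allow duels between two uncertain arms.

We use the local limit theorem for a sum $S$ of independent Bernoulli variables with variance $\sigma^2>0$, due to Platonov (see Pitman, 1997). With $\phi$ the standard normal density, it states that
$$\sup_{j\in\mathbb Z}\Big|\sigma\,\mathbb P(S=j)-\phi\Big(\frac{j-\mathbb ES}{\sigma}\Big)\Big|\lesssim\frac1\sigma .\tag{1}$$

**Lemma 3.** *Let $M$ be a preference matrix on a finite set of kinds. Let $u,v$ be two kinds with $|\theta^M_{uy}-\theta^M_{vy}|\le\epsilon$ for every kind $y$. Take two vectors of multiplicities that differ by moving $d$ arms between $u$ and $v$. Suppose that in both, $u$ has at least $k$ arms and $v$ has at least $N$ arms, where $N\ge k\ge1$. Assign kinds to arms uniformly at random. Then the two joint laws of the transcript and the positions of all other kinds satisfy*
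$$\mathrm{TV}\lesssim\xi^{1/3},\qquad\text{where}\quad\xi=\frac{\tau\epsilon^2}{N}\Big(1+\frac{d^2}k\Big).$$

*Proof.* Assume $\xi\le1$, and put $\lambda=\tau\epsilon^2/N$. Reveal all arms of other kinds. Also reveal random arms of kinds $u$ and $v$, so as to leave a pool of $b=N+k+d$ arms, of which $k$ or $k+d$ have kind $u$. What is revealed has the same law in both cases. Let $\mathsf P_j$ be the transcript law when a uniform $j$-subset of the pool has kind $u$.

*A first bound.* Reveal $k$ more arms of kind $u$. The rest either all have kind $v$, or a random $d$ of them have kind $u$. Under the former law, a duel touches this random set with probability at most $2d/N$. Lemma 1 gives
$$\mathrm{TV}(\mathsf P_k,\mathsf P_{k+d})\le4\sqrt{d\lambda}.\tag{2}$$
If $d>k$, then $d\lambda\le\xi$ and we are done. From now on assume $d\le k$, and do not reveal these $k$ arms.

*Each duel tests one arm.* Let $X_a$ indicate that pool arm $a$ has kind $u$, and let $\beta=M_{uv}-\frac12$. Within the pool, $a$ beats $a'$ with probability $\frac12+\beta(X_a-X_{a'})$. Such a duel can be generated by picking one of the two arms with a fair coin and letting it win with probability $\frac12+\beta(2X-1)$, where $X$ is its indicator. Add these fair coins to the seed. Every outcome now depends on at most one $X_a$, and changing $X_a$ changes its angle by at most $2\epsilon$.

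*Independent kinds.* For $j\in\{k,k+d\}$, let $\mathsf Q_j$ be the law when the $X_a$ are independent with mean $\rho=j/b\le2/3$. Given the transcript they remain independent, with posterior means $\pi_a$.

Let $f_1,f_0$ be the transcript laws given $X_a=1$ and $X_a=0$, and let $\tau_a$ be the number of tests of arm $a$. Then
$$\mathbb E(\pi_a-\rho)^2=\rho^2(1-\rho)^2\sum\frac{(f_1-f_0)^2}{\rho f_1+(1-\rho)f_0}\le2\rho(1-\rho)\,h^2(f_0,f_1)\le32\rho\epsilon^2\,\mathbb E\tau_a .$$
The first inequality uses $\rho(1-\rho)(\sqrt{f_1}+\sqrt{f_0})^2\le\rho f_1+(1-\rho)f_0$. The second uses Lemma 1 conditionally on the other indicators, convexity of $h^2$, and $(1-\rho)\mathbb E[\tau_a\mid X_a=0]\le\mathbb E\tau_a$. Summing over $a$,
$$V:=\sum_a\mathbb E(\pi_a-\rho)^2\le64k\lambda.\tag{3}$$
The posteriors are martingales, and at most one moves at each step. So $V$ is also the expected sum of their squared increments, and $W=\sum_a(\pi_a-\rho)$ has $\mathbb EW^2=V$.

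*Comparing $\mathsf Q_k$ with $\mathsf Q_{k+d}$.* The prior odds differ by the factor $r=(1+d/k)(1+d/N)\le1+3d/k\le4$, and so do the posterior odds at all times. The two posteriors $\pi,\pi'$ of the arm being tested thus satisfy $|\pi'-\pi|\le(r-1)\pi(1-\pi)$.

Let $g_1,g_0$ be the laws of the next outcome given that arm's kind. Let $g,g'$ be their mixtures with weights $\pi,\pi'$. Since $g'\ge g/r$,
$$\mathrm{KL}(g\|g')\le\sum\frac{(g-g')^2}{g'}\le r(r-1)^2\cdot\pi^2(1-\pi)^2\sum\frac{(g_1-g_0)^2}{g}.$$
The factor following $r(r-1)^2$ is the conditional mean squared increment of $\pi$. The chain rule and (3) give
$$\mathrm{KL}(\mathsf Q_k\|\mathsf Q_{k+d})\le36(d/k)^2V\lesssim\xi .$$

*Comparing $\mathsf P_j$ with $\mathsf Q_j$.* Let $S=\sum_aX_a$. The density of $\mathsf P_j$ with respect to $\mathsf Q_j$ is
$$R=\mathsf Q_j(S=j\mid\text{transcript})/\mathsf Q_j(S=j).$$
The prior mean of $S$ is $j$, and its prior variance is $\sigma_0^2\ge k/3$. Its posterior mean is $j+W$, and its posterior variance is
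$$\sigma^2=\sigma_0^2+(1-2\rho)W-\sum_a(\pi_a-\rho)^2 .$$
Applying (1) to the numerator and denominator of $R$ gives
$$(1-R)_+\lesssim\frac{|W|}{\sigma_0}+\Big|1-\frac{\sigma^2}{\sigma_0^2}\Big|+\frac1{\sigma_0}.$$
(The inequality is trivial unless all three terms are small.) Taking expectations and using (3), we get $\mathrm{TV}(\mathsf P_j,\mathsf Q_j)\lesssim\sqrt\lambda+k^{-1/2}$.

*Conclusion.* With Pinsker's inequality, these comparisons give $\mathrm{TV}(\mathsf P_k,\mathsf P_{k+d})\lesssim\sqrt\xi+k^{-1/2}$. This proves the lemma if $k\ge\xi^{-2/3}$. Otherwise use (2) together with $d\lambda\le\sqrt k\,\xi\le\xi^{2/3}$. ∎

**Proof of Theorem 1.** Fix a confusion of strength $T$. We replace $P$ and $P'$ by one common block matrix with two vectors of multiplicities, and then move one vector to the other.

**Step 1: Cores.** Regard the cells, each marked with its scale, as a forest whose roots are the cells of $\Pi_1$. Call a cell $C$ of scale $m$ *large* if $m=1$ or $w(C)\ge32qm$. The parent of a large cell is large, and no cell of the last scale is large.

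In a large cell, the heavy types of each matrix have total size at least $w(C)/3$. For $m=1$ this holds because $n(C)=n'(C)$. For $m>1$, condition 1 gives $|n(C)-n'(C)|\le\sqrt{2mw(C)}\le w(C)/4$, while the types that are not heavy total at most $qm\le w(C)/32$ in each matrix.

A *core* is a large cell with no large child. Cores are disjoint and each contains a $P$-type, so there are at most $q$ of them. A core $Y$ of scale $m$ has at most $2q$ children, each with $w<64qm$. Hence
$$w(Y)\le128q^2m.\tag{4}$$

For a large cell $C$, let $Z(C)$ be the core at or below $C$ with the greatest $w$. Break ties by a fixed order. We claim that
$$w(C)\le2q\,w(Z(C)).\tag{5}$$
It suffices to show $n_s\le w(Z(C))$ for every $s\in C$. Let $E$ be the deepest large cell containing $s$, and let $m$ be its scale. If $E$ is a core, the bound is immediate. Otherwise $n_s<64qm$, while some core below $E$ has scale at least $2m$ and hence $w\ge64qm$.

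**Step 2: Both matrices resemble one block matrix.** For a type $s$, let $m_s$ be the largest scale, at most $n_s$, at which its cell is large. Call that cell $C_s$. Either $2m_s>n_s$ or the next cell of $s$ is not large. In both cases $n_s<64qm_s$.

Assign $s$ to the core $\psi(s)=Z(C_s)$. Let $\nu(Y)$ and $\nu'(Y)$ be the numbers of arms of $P$ and of $P'$ assigned to the core $Y$. Every heavy type of $Y$ is assigned to $Y$, so
$$\nu(Y),\ \nu'(Y)\ \ge\ w(Y)/3.\tag{6}$$

Choose a heavy $P$-type $z(Y)$ in each core, and define $M_{YY'}=p_{z(Y)z(Y')}$. The type $z(Y)$ is also heavy in every ancestor of $Y$. So for types $s,t$ of the same matrix, condition 2 gives
$$\big(\theta_{st}-\theta^M_{\psi(s)\psi(t)}\big)^2\le\frac{w(C_s)\,w(C_t)}{m_s\,m_t\,T}.$$
By (5) and (6),
$$\frac{n_s}{\nu(\psi(s))}\cdot\frac{w(C_s)}{m_s}\le384q^2,$$
and the same holds with $\nu'$. Summing over $s$ and $t$ shows that, for each matrix, the partition of its arms by $\psi$ satisfies the hypothesis of Lemma 2 with
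$$v=384^2q^6/T.\tag{7}$$

**Step 3: The multiplicities cannot be told apart.** Whenever a large cell $C'$ has parent $C$ with $Z(C')\ne Z(C)$, make $Z(C)$ the parent of $Z(C')$. This defines a forest on the cores. The subtree hanging from this edge consists of the cores at or below $C'$.

Each whole tree consists of the cores at or below one cell of $\Pi_1$. By condition 1, $\nu$ and $\nu'$ have the same total on it. There is therefore a unique integer flow along the edges that turns $\nu$ into $\nu'$.

Consider the edge defined by $C'$ and $C$, where $C$ has scale $m$. The types assigned to cores at or below $C'$ are exactly the heavy types of $C'$. Indeed, if $s$ is heavy in $C'$, then $C_s$ is at or below $C'$. Conversely, suppose $\psi(s)$ is at or below $C'$. Then $C_s$ cannot be strictly above $C'$, since that would force $Z(C)=Z(C')$. So $s\in C'$ and $n_s\ge m_s\ge2m$.

By condition 1 and $w(C')\ge64qm$, the flow on this edge has size
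$$d\le2\sqrt{m\,w(C')}+2qm\le3\sqrt{qm\,w(C')}.$$

Orient the edges along the flow and visit the cores in a topological order. At each core, perform its outgoing transfers one at a time. Every multiplicity first rises and then falls. By (6), that of $Y$ never drops below $w(Y)/3$.

Apply Lemma 3 to the transfer between $Z(C')$ and $Z(C)$. By (5) we may take
$$k=\Big\lceil\frac{w(Z(C'))}3\Big\rceil\ge\frac{w(C')}{6q},\qquad N=\Big\lceil\frac{w(Z(C))}3\Big\rceil\ge\max\Big\{k,\frac{w(C)}{6q}\Big\}.$$
Condition 2, applied to $C$ and an arbitrary core, together with (4), allows $\epsilon^2=128q^2w(C)/(mT)$. Since $d^2/k\le54q^2m$, we obtain $\xi\lesssim q^5\tau/T$.

There are fewer than $q$ transfers. All the total variation distances in Steps 2 and 3 therefore add up to at most
$$c_1\sqrt{q^6\tau/T}+c_1q\,(q^5\tau/T)^{1/3}.$$
This is at most $1/10$ when $\tau\le cT/q^8$.

**Step 4: The algorithm cannot stop.** Let $\mathcal R$ and $\mathcal W$ be the events that it stops within $\tau$ duels with the right answer and with a wrong answer. Let $Y$ be the core assigned to the winner of $P$.

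Suppose $\nu(Y)\ge2$. When duels are answered by $M$, the winner is uniform among the labels assigned to $Y$, even given the transcript. So $\mathcal R$ is no more likely than $\mathcal W$. Under $P$, Step 2 then gives $\mathbb P(\mathcal R)\le\delta+2/10$.

Suppose instead that $\nu(Y)=1$. By (6), $w(Y)\le3$, so $Y$ has scale 1. It is therefore the cell of the winner in $\Pi_1$, and $n(Y)=n'(Y)=1$. By condition 3, its $P'$-arm is not the winner of $P'$. No transfer involves $Y$, so every comparison above keeps track of the one label assigned to $Y$. Returning that label is right under $P$ and wrong under $P'$. Hence $\mathbb P(\mathcal R)\le\delta+1/10$ under $P$.

In both cases $\mathbb P(\mathcal R\cup\mathcal W)\le2\delta+1/5\le2/5$. Taking $T$ close to $H(P,P')$ proves the theorem. ∎

## B Proof of Upper Bound

We use two forms of the Chernoff bound. An angle estimated from $t$ duels, and a binomial variable $X$ of mean $\mu$, satisfy
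$$\mathbb P(|\hat\theta-\theta|>\eta)\le2e^{-t\eta^2},\qquad\mathbb P(|\sqrt X-\sqrt\mu|>z)\le2e^{-z^2}.$$
The first holds because the KL divergence between coins with angles $\theta',\theta$ is at least $-2\log\cos(\theta'-\theta)\ge(\theta'-\theta)^2$. The second holds because $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$.

**Proof of Theorem 2.**

**Step 1: The true matrix stays plausible.** There are at most $n$ levels, and fewer than $2n$ bags ever appear at each. A round therefore makes at most $4n^6$ estimates. Given the past, each fails with probability at most $2e^{-L_T}$. Summing over all rounds gives failure probability at most $\delta/2$.

The at most $n^2$ conditions on $|s\cap S_\ell|$ also fail with total probability at most $\delta/2$. From now on, assume that $P$ is always plausible. The algorithm then cannot stop with a wrong answer.

A cut never separates two arms that have the same type in a plausible matrix, because their estimates differ by at most $2\eta$. So at most $2q$ bags ever appear at each level. An examination costs at most $2TL_T$ duels, and the rounds up to $T$ cost
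$$O\big(q^2\log^2n\cdot TL_T\big)\tag{8}$$
in total.

**Step 2: Two plausible matrices yield a confusion.** Let $P'$ have at most $q$ types and be plausible at the end of round $T$. Suppose that no level-0 bag consists of a single arm that is the winner of both $P$ and $P'$. We construct a confusion of strength $T/(640q^2L)^2$.

Let $K$ be the power of two in $[8qL,16qL)$. For scale $m$, use the level $\ell$ whose sampling rate is $\alpha=2^{-\ell}=\min\{1,K/m\}$. For each bag $A$ of that level, form a cell from the types of $P$ and $P'$ that meet $A$. Every type that misses $S_\ell$ forms a cell by itself.

A type meets at most one bag per level, so this is a partition. The partitions are nested because the bags are. Condition 3 holds by our supposition.

*Condition 1.* If $m\le K$, then $\ell=0$ and $n(C)=n'(C)=|A|$. Now let $m>K$. A type that misses $S_\ell$ has $n_s\le L/\alpha<m$. It is therefore not heavy, and its cell satisfies condition 1. For the cell $C$ of a bag $A$, plausibility and the Euclidean triangle inequality give
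$$\big|\sqrt{|A|}-\sqrt{\alpha n(C)}\big|\le\sqrt{qL},\qquad\big|\sqrt{|A|}-\sqrt{\alpha n'(C)}\big|\le\sqrt{qL}.\tag{9}$$
Hence $\big(\sqrt{n(C)}-\sqrt{n'(C)}\big)^2\le4qL/\alpha\le m/2\le m-1$.

*Condition 2.* Let $C\in\Pi_m$ and $D\in\Pi_{m'}$ contain heavy types. They come from bags $A$ and $B$. Since $w(C)\ge m$, inequality (9), which also holds at level 0, gives $|A|\le4Kw(C)/m$. Likewise $|B|\le4Kw(D)/m'$.

Put $\eta=\sqrt{|A||B|/T}$. We claim that all angles of $P$ and $P'$ on $A\times B$ lie in an interval of length $10q\eta$. This is trivial if $\eta>1$.

If $\eta\le1$, both $(A,B)$ and $(B,A)$ were examined in round $T$ without a cut. In any column of $A\times B$, consecutive distinct angles of $P$ differ by at most $4\eta$, since a larger difference would have produced a gap. There are at most $q$ distinct values, so the column varies by at most $4q\eta$. The same holds for rows, using $\theta_{xy}=\pi/2-\theta_{yx}$. Thus $P$ varies by at most $8q\eta$ on $A\times B$. Each angle of $P'$ there is within $2\eta$ of the corresponding angle of $P$. As $q\ge2$, the claim follows.

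Finally,
$$10q\eta\le40qK\sqrt{\frac{w(C)\,w(D)}{m\,m'\,T}},$$
and $40qK\le640q^2L$. This is condition 2 with the stated strength.

**Step 3: Sample complexity.** Let $T>(640q^2L)^2H$. By Step 2, every plausible member of $\mathcal M$ with at most $q$ types has the same winner as $P$.

Since $P$ is plausible, the matrix used for the recommendation has at most $q$ types. The recommendation is therefore correct in this round and in all later ones. If every member of $\mathcal M$ has at most $q$ types, the algorithm stops. The first such round has $T=O(q^4L^2H)$, and (8) gives the stated bound. ∎

**Proof of Theorem 3.** For (a), take a partition attaining $G(P)$. Let the angles of $M$ be the block means of $\theta$. This defines a preference matrix because $\theta_{xy}+\theta_{yx}=\pi/2$. Lemma 2 applies with $v=1/G(P)$, and the first case of Step 4 in Appendix A gives the claim.

For (b), work on the event of Step 1 above. At a cut, every arm of the upper bag has a strictly larger true angle against $y$ than every arm of the lower bag. So a dominant winner always lies in the leading bag.

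Suppose the winner is not alone there at the end of round $T$. Step 2 above, with $P'=P$, gives a confusion of strength $T'=T/(640q^2L)^2$. In it, the winner's cell $C\in\Pi_1$ has $n(C)\ge2$.

Form the partition $\psi$ of Appendix A from this confusion. The winner is not alone in its part, since Step 4 there shows that this would force $n(C)=1$. By (7), every block has variance at most $384^2q^6/T'$. Hence $G(P)\gtrsim T'/q^6$, that is, $T\lesssim q^{10}L^2G(P)$. Since $G(P)\ge1$, substituting into (8) completes the proof. ∎
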